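# The Price of a Reduction Mapping: Near-Tight Oracle Bounds for Eliminating a Few Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimising out a block of variables can lower the condition number of an objective from $\kappa_f$ to a much smaller $\kappa_F$. Markou, Ajanthan and Gould analyse this gain when the resulting reduction mapping is free, and leave open how much survives once the mapping must be computed. We answer this question, up to logarithmic factors, for argmin mappings of smooth strongly convex objectives accessed through an oracle. Suppose $m\ge2$ variables are eliminated, $\kappa_F$ exceeds a universal constant, and sufficiently many variables are retained. Then every randomised method needs $\Omega(\min\{\sqrt{\kappa_f},\,m\sqrt{\kappa_F}\})$ oracle calls in the worst case, even if each call returns derivatives of all orders. The better of two naive strategies, ignoring the reduction or re-solving the inner problem at every step, attains this bound up to logarithms. Eliminating $m$ variables therefore pays in the worst case only if it improves the condition number by a factor of order $m^2$. The product form requires nonlinearity: for affine mappings, even unknown ones, $O(\kappa_F+m\log\kappa_f)$ calls suffice to halve the error.

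## 1 Introduction

Many optimisation problems contain a small block of variables that is responsible for most of their ill-conditioning. A standard remedy is to minimise over that block and optimise what remains [2, 3, 4]. Given $f(x,y)$ with $y\in\mathbb R^m$, one forms

$$\Psi(x)=\operatorname*{arg\,min}_y f(x,y),\qquad F(x)=f(x,\Psi(x)).$$

Markou, Ajanthan and Gould [1] study such *reduction mappings* in general. They give conditions for the condition number $\kappa_F$ of the reduced function to fall below the original $\kappa_f$, and deduce an outer iteration count of $O(\kappa_F\log(1/\epsilon))$. Affine and nonlinear mappings receive the same form of guarantee. The cost of evaluating $\Psi$ is not counted, and their Section 4.1 lists a joint treatment of cost and benefit as open.

There is good reason to hope that this cost is small. For quadratic $f$, all but $m$ eigenvalues of the Hessian lie in an interval of ratio $\kappa_F$, and conjugate gradients pays for the outliers only once [14]. For general $f$, one might similarly solve the inner problem once and then track its solution by warm starts or implicit differentiation. The price of the reduction would then be additive in $m$.

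We show that the price is multiplicative. We construct infinitely differentiable, strongly convex objectives on which *each accelerated step on the reduced problem costs, on average, of order $m$ oracle calls, however the method is organised.* Table 1 summarises the results.

| Setting | Oracle calls at constant relative accuracy | Source |
|---|---|---|
| $\Psi$ supplied for free | $O(\sqrt{\kappa_F})$ | acceleration [16] |
| $f$ quadratic | $O(m+\sqrt{\kappa_F}\log\kappa_f)$ | conjugate gradients [14] |
| $\Psi$ affine, not supplied | $O(m\log\kappa_f+\kappa_F)$ | Theorem 3 |
| $\Psi$ nonlinear, not supplied | $\Omega(\min\{\sqrt{\kappa_f},m\sqrt{\kappa_F}\})$, tight up to $O(\log\kappa_f)$ | Theorems 1, 2 |

*Table 1: Worst-case complexity for smooth strongly convex objectives in high dimension.*

### 1.1 Contributions

All results concern smooth strongly convex objectives. The lower bound thus applies to any larger class, including Polyak–Łojasiewicz objectives.

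- Theorem 1 proves the lower bound $\Omega(\min\{\sqrt{\kappa_f},m\sqrt{\kappa_F}\})$ in high dimension, for randomised methods with any local oracle. It also gives a $\log(1/\epsilon)$ dependence on the accuracy, up to a factor $\log\kappa_f$.
- Theorem 2 records a nearly matching upper bound, assembled from classical methods.
- Theorem 3 shows that an unknown affine mapping costs only an additive $O(m\log\kappa_f)$ calls per halving, relative to gradient descent on $F$. This separates affine from nonlinear mappings by a polynomial factor.
- Corollary 1 locates the break-even point of a reduction at $\kappa_f/\kappa_F\approx m^2$, up to logarithms.

### 1.2 Related Work

Partial minimisation as a preconditioner is studied in [3, 4], and [3] bounds the total cost of inexact inner solves from above. The closest complexity results concern min-min problems. Gladin, Alkousa and Gasnikov [5] nest a cutting-plane method for a small block with an accelerated method for a large one, obtaining a product upper bound. They also mention the order of nesting used in our Theorem 2. Kovalev, Gasnikov and Malinovsky [6] split the gradient complexities of the two blocks. Fomin and Gasnikov [7] recently showed that accurate inner solves are unnecessary for saddle-point problems with a small block.

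The results of [5, 6] are stated in terms of the smoothness of $f(\cdot,y)$ for every frozen $y$. That constant can be far larger than the smoothness of $F$, and this gap is the effect highlighted in [1]. Our lower bound is in terms of $F$ and makes no claim about the classes of [5, 6]. Lower bounds for bilevel optimisation [8] use high-dimensional inner variables and do not track $m$. For our class, the best earlier bounds we know come from applying [9] to each block separately. They give the sum $\min\{m,\sqrt{\kappa_f}\}+\sqrt{\kappa_F}$, up to logarithms.

Our construction borrows max-type chains from Nemirovski and Yudin [9], local smoothing from Guzmán and Nemirovski [10], and independent chains in random directions from Woodworth and Srebro [11]. Hidden guessing problems appear in [12, 13]. In [11, 12], the oracle model allows access to only one component per call. Here the oracle sees the whole function, so the function itself must enforce that restriction. The new ingredient is a family of convex *gates* that do so, reuse the same $m$ variables throughout, and become harmless under partial minimisation.

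## 2 Setup, Notation, and Preliminaries

We write $z=(x,y)\in\mathbb R^d\times\mathbb R^m$ and denote the minimiser by $z^*=(x^*,y^*)$. Norms are Euclidean, and $c,C$ are positive universal constants that may change between lines.

### 2.1 Problem Class and Oracles

**Definition 1 (Reducible Objectives).** For $\kappa_f\ge\kappa_F\ge2$, the class $\mathcal F_{d,m}(\kappa_f,\kappa_F)$ consists of the $C^2$ functions $f$ with $\|z^*\|\le1$ such that, everywhere,

$$I\preceq\nabla^2f\preceq\kappa_fI,\qquad \nabla^2F\preceq\kappa_FI .$$

By the implicit function theorem, $\nabla F(x)=\nabla_xf(x,\Psi(x))$, the mapping $\Psi$ is $\kappa_f$-Lipschitz, and

$$\xi^\top\nabla^2F(x)\,\xi=\min_{\eta\in\mathbb R^m}\ (\xi,\eta)^\top\nabla^2f(x,\Psi(x))\,(\xi,\eta).\tag{1}$$

The minimum is attained at $\eta=\mathrm D\Psi\,\xi$. With $\Phi(x)=(x,\Psi(x))$, it follows that $I\preceq \mathrm D\Phi^\top\mathrm D\Phi\preceq\nabla^2F\preceq\kappa_FI$. Hence $\kappa_F$ bounds the condition number of $\nabla^2F$ both in the Euclidean metric and in the pullback metric of [1].

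**Definition 2 (Oracles).** A *first-order oracle* returns $f(z)$ and $\nabla f(z)$. A *local oracle* returns any information determined by the germ of $f$ at $z$, such as all its derivatives. Methods know the parameters of the class and the split $(x,y)$, and may perform unlimited computation between calls.

### 2.2 Local Smoothing

Let $\phi$ be convex and $4$-Lipschitz, and let $\delta>0$. Define $\mathcal S_\delta\phi$ by convolving the Moreau envelope $\min_{z'}\{\phi(z')+\frac{32}{\delta}\|z-z'\|^2\}$ with a fixed smooth probability density supported in the ball of radius $\delta/16$. Suppose $\phi=\max_j\phi_j$ is a finite maximum of convex $4$-Lipschitz *pieces*. We call a piece *active* at $z$ if $\phi_j(z)\ge\phi(z)-\delta$.

**Lemma 1 (Local Smoothing, after [10]).**

- (a) $\mathcal S_\delta\phi$ is $C^\infty$, convex and $4$-Lipschitz, with $|\mathcal S_\delta\phi-\phi|\le\delta/2$ and $\nabla^2\mathcal S_\delta\phi\preceq(64/\delta)I$.
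- (b) $\mathcal S_\delta\phi(z)$ depends only on the values of $\phi$ within distance $\delta/8$ of $z$. Deleting pieces that are inactive at $z$ leaves $\mathcal S_\delta\phi$ unchanged near $z$.
- (c) If the active pieces are affine, then $\nabla\mathcal S_\delta\phi(z)$ is a convex combination of their gradients. If they are also constant along a direction, then so is $\mathcal S_\delta\phi$ near $z$.

The proof is in Appendix C.

## 3 Main Results

### 3.1 A Product Lower Bound under Nonlinear Reduction Mappings

**Theorem 1 (The Cost of an Argmin Mapping Cannot Be Amortised).** There are universal constants $c,C_0>0$ with the following property. Let $m\ge2$, $\kappa_f\ge\kappa_F\ge C_0$ and $0<\epsilon\le1/20$. For some $d$ polynomial in $\kappa_f$, there is a distribution over $C^\infty$ functions in $\mathcal F_{d,m}(\kappa_f,\kappa_F)$ such that every randomised method making at most

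$$c\,\min\bigl\{\sqrt{\kappa_f},\ m\sqrt{\kappa_F}\bigr\}\left(1+\frac{\log(1/\epsilon)}{\log\kappa_f}\right)$$

calls to a local oracle outputs $\hat x$ with $\|\hat x-x^*\|>\epsilon$ with probability at least $5/8$.

**Proof Sketch of Theorem 1.** We take $p\le m/2$ independent chains, each with $K\approx\sqrt{\kappa_F}$ links. The objective is essentially the maximum of the chains. Partial minimisation turns this maximum into their mean, which has condition number $O(K^2)$. To advance many chains in one call, a method must make them nearly tie. Each link has a gate with a random key that obstructs such ties, so a call advances $O(1)$ links on average. The gates can share variables because at most one gate per chain is active on the graph of $\Psi$. Nesting rescaled copies gives the dependence on $\epsilon$. Appendix A explains the mechanism, and Appendix B.1 contains the full proof. ∎

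### 3.2 A Nearly Matching Upper Bound

**Theorem 2 (Ignore or Re-solve).** For every $d$, $m\ge1$ and $0<\epsilon\le1/2$, a deterministic first-order method finds $\hat x$ with $\|\hat x-x^*\|\le\epsilon$ for all $f\in\mathcal F_{d,m}(\kappa_f,\kappa_F)$ using

$$O\Bigl(\min\bigl\{\sqrt{\kappa_f},\ m\sqrt{\kappa_F}\log\kappa_f\bigr\}\log(1/\epsilon)\Bigr)$$

calls.

The first term comes from accelerated descent on $f$. The second comes from accelerated descent on $F$, with a new cutting-plane solve for each gradient. These methods are standard, and Appendix B.2 only verifies the required inner accuracy.

### 3.3 Additive Cost under Affine Reduction Mappings

**Theorem 3 (Unknown Affine Mappings).** Let $\kappa_f\ge\kappa_F\ge2$, $m\ge1$, $I\preceq\nabla^2f\preceq\kappa_fI$ and $\|z^*\|\le1$. Suppose some linear subspace $\mathcal V$ of codimension $m$ satisfies

$$f(z^*+v)-f(z^*)\le\tfrac{\kappa_F}{2}\|v\|^2\qquad\text{for all }v\in\mathcal V.$$

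For $0<\epsilon\le1/2$, a deterministic first-order method that does not know $\mathcal V$ finds a point within $\epsilon$ of $z^*$ using $O\bigl((\kappa_F+m\log\kappa_f)\log(1/\epsilon)\bigr)$ calls.

The hypothesis holds whenever the graph of some affine reduction mapping contains $z^*$ and its reduced function is $\kappa_F$-smooth, in either the Euclidean or the pullback metric. The mapping need not be an argmin.

**Proof Sketch of Theorem 3.** We run the centre-of-gravity method with a Gaussian weight, as in Bayes point methods [19]. Each cut removes a constant fraction of the mass. Until a good point is found, every cut stays far from $z^*$ along $\mathcal V$, and Šidák's inequality bounds the surviving mass from below. See Appendix B.3. ∎

For $m=\kappa_F=\kappa$, $\kappa_f=\kappa^3$ and constant accuracy, affine mappings thus require $O(\kappa\log\kappa)$ calls, whereas nonlinear ones require $\Omega(\kappa^{3/2})$.

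**Remark 1 (Small Slope Does Not Help).** In our hard instances, $\Psi$ is smooth and compactly supported. Replacing $f(x,y)$ by $f(x,y/\alpha)$, with $0<\alpha<1$, replaces $\Psi$ by $\alpha\Psi$. It changes neither $F$ nor the difficulty of the problem. The lower bound therefore persists with $\|\mathrm D\Psi\|$ and $\|\mathrm D^2\Psi\|$ arbitrarily small, at the price of multiplying $\kappa_f$ by $\alpha^{-2}$.

## 4 Convergence Rate Results and Discussion

**Corollary 1 (Break-Even Point).** Let $m\ge2$ and $\kappa_f\ge\kappa_F\ge C_0$. Let $N$ be the optimal number of first-order calls needed to reach accuracy $1/20$ with probability $1/2$, in the worst case over $d$ and $f\in\mathcal F_{d,m}(\kappa_f,\kappa_F)$.

- If $\kappa_f\le m^2\kappa_F$, then $N=\Theta(\sqrt{\kappa_f})$.
- If $\kappa_f\ge m^2\kappa_F$, then $c\,m\sqrt{\kappa_F}\le N\le C\,m\sqrt{\kappa_F}\log\kappa_f$.

This follows directly from Theorems 1 and 2. In the first regime, accelerated descent on the unreduced objective is optimal, although the reduction may improve the condition number by a factor as large as $m^2$. In the second, solving the inner problem afresh at every step is optimal up to one logarithm. Warm starts, inexact solves, single-loop schemes and Newton steps on the inner problem all use local information, so the lower bound covers them.

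The outer iteration count in [1, Corollary 3] improves by the factor $\kappa_f/\kappa_F$. Once the mapping is paid for and optimal methods are compared, the worst-case gain is $\max\{1,\sqrt{\kappa_f/\kappa_F}/m\}$, up to a logarithm.

### 4.1 Limitations and Future Directions

Our bounds differ by a factor of at most $O(\log\kappa_f)$ at constant accuracy and $O(\log^2\kappa_f)$ in general. The hard instance depends on $\epsilon$, so Theorem 1 concerns uniform guarantees rather than the asymptotic rate on one fixed function. It does not apply when $\Psi$ is available in closed form, as in classical variable projection.

The upper bounds count oracle calls and use expensive centroid computations. We also do not know whether $\kappa_F$ in Theorem 3 can be replaced by $\sqrt{\kappa_F}$ for affine argmin mappings.

## 5 Conclusion

For high-dimensional smooth strongly convex problems accessed through an oracle, we determined the worst-case value of minimising out $m$ variables, up to logarithmic factors. A nonlinear argmin mapping can cost of order $m$ calls per accelerated outer step, while an affine mapping adds only $O(m\log\kappa_f)$ calls per halving to the cost of reduced gradient descent. Conditioning gains should accordingly be weighed against the square of the number of eliminated variables.

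## A A Gentle Start

This appendix is motivation only and is not used in the proofs.

**From a maximum to a mean.** For convex $g_1,\dots,g_p$ and $\bar s=\frac1p\sum_is_i$,

$$\min_{s\in\mathbb R^p}\Bigl[\max_i\bigl(g_i(x)+s_i\bigr)-\bar s\Bigr]=\frac1p\sum_ig_i(x).$$

A gradient of the right-hand side reports on all $p$ functions. A gradient of the bracket typically reports on one. This alone does not make a smoothed version hard, since a method that can predict the values $g_i(x)$ can choose $s$ to make them all tie.

**Reusable gates.** To make the values unpredictable, give link $k$ of a chain the form

$$\theta_k+2v_k+\max\{|v_k|,\ |w-\omega_k|-3\}.$$

Here the levels $\theta_k$ are well separated, $\omega_k$ is a bounded secret key, and $w$ is an eliminated variable. An undiscovered link has $v_k\approx0$, so a wrong guess $w$ shifts its value unpredictably. Once the method has descended past the link, $|v_k|$ is large and the gate no longer constrains $w$. The same $w$ can then serve the next link with a fresh key. The argmin mapping supplies a suitable $w$ for free, whereas a method must search for each key.

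## B Proof of Main Theorems

### B.1 Proof of Theorem 1

We may assume that the oracle returns the germ of $f$. By conditioning on its random seed, we may also assume that the method is deterministic.

**Step 1. Construction of one block.** Fix integers $p,K\ge1$ and set

$$\theta_k=200(K+1-k),\qquad \tau=\frac1{2p},\qquad \mu=\frac1{p\,\theta_1^2},\qquad M=40p .$$

A *link* is a pair $(i,k)$ with $1\le i\le p$ and $1\le k\le K$. The links with a given $i$ form *chain* $i$. Each link has a direction $u_{ik}\in\mathbb R^d$ and a key $\omega_{ik}$. The directions form a uniformly random orthonormal system. Independently, the keys are i.i.d. uniform on

$$\Omega=\{-20+j\tau:\ 0\le j<2M\}\subset[-20,20].$$

Write $x_{ik}=\langle u_{ik},x\rangle$, $x_i=(x_{i1},\dots,x_{iK})$ and $y=(s,w)\in\mathbb R^p\times\mathbb R^p$. On $\mathbb R^K$, define

$$g^0(v)=\max\Bigl\{4\|(v-\mathbf 1)_+\|,\ \max_k\bigl(\theta_k+2v_k+|v_k|\bigr)\Bigr\},\qquad g=\mathcal S_1g^0 .$$

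Abbreviate $g_i^0=g^0(x_i)\ge0$ and $g_i=g(x_i)$. For $X\in\mathbb R^{p\times K}$ and $t\in\mathbb R^p$, let $H^0(X,t,s,w)$ be the maximum, over all $i$, $k$ and both signs, of the affine pieces

$$s_i+t_i\qquad\text{and}\qquad s_i+\theta_k+2X_{ik}\pm(w_i-\omega_{ik})-3 .$$

Pieces of the second kind are called *gates*. Put $H=\mathcal S_\tau H^0$. We always evaluate $H^0$, $H$ and their pieces at $X=(x_{ik})$ and $t=(g_i)$.

Let $x^\circ=-\sum_{i,k}\theta_ku_{ik}$, $z^\circ=(x^\circ,0,0)$ and $\Gamma=\|z^\circ\|$. Then $200^2\le\Gamma^2\le pK\theta_1^2=K/\mu$. With $\bar s=\frac1p\sum_i s_i$ and $\operatorname{smax}=\mathcal S_1\max$ on $\mathbb R^2$, define

$$h_1=H-\bar s,\qquad h_2=50K-\mu\langle x^\circ,x-x^\circ\rangle,\qquad h=\operatorname{smax}(h_1,h_2).$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a large universal constant $C_1\ge2$, set

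$$R=C_1/\mu,\qquad q(z)=\chi(\|z\|/R)\,h(z),\qquad f_0(z)=\tfrac\mu2\|z\|^2+q(z).$$

Note that $\Gamma\le R/2$.

**Lemma 2 (Geometry of a Block).** The function $f_0$ is $C^\infty$ and satisfies $\frac\mu2I\preceq\nabla^2f_0\preceq Cp\,I$. On the unit ball around $z^\circ$, it equals $\frac\mu2\|z-z^\circ\|^2$ plus a constant.

*Proof.* By Lemma 1(c), $H$ is nondecreasing in $t$, and the gradient of $\operatorname{smax}$ is a probability vector. Hence $h$ is convex. The map $z\mapsto(X,t,s,w)$ is $\sqrt{17}$-Lipschitz, so $h_1$ is $18$-Lipschitz. Also $\|\nabla h_2\|=\mu\Gamma\le1/\sqrt p$. Thus $h$ is $18$-Lipschitz, and the chain rule with Lemma 1(a) gives $\nabla^2h\preceq Cp\,I$.

Since $|h(0)|\le2\theta_1\le R$, we have $|h|\le37R$ on the support of $q$. The product rule gives

$$\nabla f_0=\chi\nabla h+\nu z,\qquad \nabla^2f_0=\chi\nabla^2h+\mu I+E,\tag{2}$$

where $\nu=\nu(z)$ is a scalar, and both $|\nu-\mu|$ and $\|E\|$ are at most $C/R$. Choose $C_1$ so that both are at most $\mu/2$. The Hessian bounds follow.

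At $z^\circ$, every $g_i^0$ is zero and every gate is negative, so $h_1(z^\circ)\le1$. On the unit ball around $z^\circ$, we therefore have $h_1\le19$, $h_2\ge49$ and $\chi=1$. Only $h_2$ is active in $\operatorname{smax}$, so $\nabla f_0=\mu(z-z^\circ)$ there. ∎

**Step 2. The reduced function is well conditioned.**

**Lemma 3 (Reduced Curvature).** Suppose $\nabla_yf_0(z)=0$. For every $\xi\in\mathbb R^d$ there is $\eta$ with $(\xi,\eta)^\top\nabla^2f_0(z)(\xi,\eta)\le C\|\xi\|^2/p$.

*Proof.* Let $\lambda_i=\partial_{s_i}H$ and $a=\chi\,\partial_1\!\operatorname{smax}\in[0,1]$. By Lemma 1(c), $\lambda$ is a probability vector and $0\le\partial_{t_i}H\le\lambda_i$. By (2), the hypothesis reads

$$a(\lambda_i-1/p)+\nu s_i=0,\qquad a\,\partial_{w_i}H+\nu w_i=0 .\tag{3}$$

*Each chain has at most one active gate.* Suppose the gate $(i,k,\pm)$ is active, and put $\Delta=\pm(w_i-\omega_{ik})$. Its value is at least $s_i+g_i-\tau\ge s_i+g_i^0-1$. Therefore

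$$\theta_k+2x_{ik}+\Delta-2\ \ge\ g_i^0\ \ge\ \theta_k+2x_{ik}+|x_{ik}|.\tag{4}$$

In particular $\Delta\ge2+|x_{ik}|$, so the sign of the gate is that of $w_i-\omega_{ik}$. If $w_i>20$, all active gates of chain $i$ have sign $+$. Then $\partial_{w_i}H\ge0$, contradicting (3). The case $w_i<-20$ is symmetric, so $|w_i|\le20$.

It follows that $\Delta\le40$ and $|x_{ik}|\le38$, and (4) gives $g_i^0\in[\theta_k-38,\theta_k+114]$. These intervals are disjoint for different $k$, which proves the claim.

*Choice of $\eta$.* Define $\xi_{ik}$ and $\xi_i$ in the same way as $x_{ik}$ and $x_i$, and let $\dot g_i=\langle\nabla g(x_i),\xi_i\rangle$. Take $\eta=(\dot s,\dot w)$ with $\dot s_i=-\dot g_i$. Set $\dot w_i=\pm(\dot g_i-2\xi_{ik})$ if the gate $(i,k,\pm)$ is active, and $\dot w_i=0$ if chain $i$ has no active gate. Then $\|\eta\|^2\le52\|\xi\|^2$.

Every active piece of $H^0$ is constant along $((\xi_{ik}),(\dot g_i),\dot s,\dot w)$. By Lemma 1(c) and the chain rule, the first two derivatives of $h_1$ along $(\xi,\eta)$ are

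$$\dot h_1=\frac1p\sum_i\dot g_i,\qquad \ddot h_1=\sum_i\partial_{t_i}H\ \xi_i^\top\nabla^2g(x_i)\,\xi_i .$$

Thus $\dot h_1^2+\dot h_2^2\le17\|\xi\|^2/p$. Using (2), $\nabla^2\operatorname{smax}\preceq64I$ and $\mu\le1/p$, we obtain

$$(\xi,\eta)^\top\nabla^2f_0\,(\xi,\eta)\le\frac Cp\|\xi\|^2+\sum_ia\lambda_i\,\|\nabla^2g(x_i)\|\,\|\xi_i\|^2.\tag{5}$$

*The weights.* Summing the first equation of (3) over $i$ gives $\sum_is_i=0$. Since $g_i\ge-1/2$, this implies $H^0\ge-1/2$. If $\lambda_i>0$, some piece of chain $i$ is active and so has value at least $-1$. Every piece of chain $i$ is at most $s_i+g_i^0+37$. Hence $-s_i\le g_i^0+38$, and (3) yields

$$a\lambda_i\le\frac1p+2\mu(g_i^0+38).$$

We have $\|\nabla^2g\|\le64$ by Lemma 1, and $g^0\|\nabla^2g\|\le C\theta_1$ by Lemma 6 in Appendix C. Therefore $a\lambda_i\|\nabla^2g(x_i)\|\le64/p+C\mu\theta_1\le C/p$. Substituting into (5) completes the proof. ∎

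**Step 3. Simulating the oracle.** We describe a referee who answers queries using only *open* links. All links start closed, and each chain is opened in order. Let $k_i$ be the first closed index in chain $i$, with $k_i=K+1$ and $\theta_{K+1}=0$ if there is none. The referee keeps a set $\Omega_i\subseteq\Omega$ of candidates for $\omega_{ik_i}$, initially all of $\Omega$.

A query with $\|z\|>2R$ is answered using $\frac\mu2\|z\|^2$, which is correct there. For any other query $z=(x,s,w)$, the referee plays the following round, skipping to its last step if no closed link remains.

1. List the pairs $(i,b)$ with $k_i\le K$ and $b\in\Omega_i$ in decreasing order of the score $V_i(b)=s_i+\theta_{k_i}+|w_i-b|-3$. Break ties by a fixed rule.
2. Scan the list. At $(i,b)$, if link $(i,k_i)$ is still closed, ask the *question* whether $\omega_{ik_i}=b$. If so, open the link. If not, remove $b$ from $\Omega_i$, and open the link if now $|\Omega_i|=M$. Opening a link reveals its direction and its key.
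3. Let $V$ be the score of the first scanned pair in which $b$ is the true key. The referee recognises this pair either from a question or because its link was opened earlier in the scan. Stop once all pairs with score at least $V-5\tau$ have been scanned.
4. In each chain where a link was opened, increment $k_i$ and reset $\Omega_i=\Omega$.
5. Return the germ at $z$ of the function $\hat f_0$ defined next.

The function $\hat f_0$ is built like $f_0$, with three changes. Pieces of closed links are deleted from $g^0$ and $H^0$. Closed coordinates are omitted from $\|(v-\mathbf 1)_+\|$. The piece $h_2$ is deleted from $\operatorname{smax}$. We mark the modified ingredients with hats. By construction, $\hat f_0$ depends only on open links.

Call a point $z$ *typical* if $\|z\|>2R$, or if $|x_{ik}|\le\tau$ for every link that is closed when $z$ is proposed.

**Lemma 4 (Faithful Simulation).** If $z$ is typical and at most $pK/2$ links are open when it is proposed, then the referee returns the germ of $f_0$ at $z$.

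*Proof.* Assume $\|z\|\le2R$, and let $k_i$ refer to the start of the round. We have $V=\max_iV_i(\omega_{ik_i})$, taken over unfinished chains, and a maximising link is opened in this round. One of its gates gives

$$H^0\ge V-2\tau,\qquad \hat H^0\ge V-2\tau .\tag{6}$$

We claim that every link $(i,k)$ still closed after the round satisfies

$$s_i+\theta_k\le V-7,\qquad\text{and both its gates are less than }V-3\tau .\tag{7}$$

If $k=k_i$, all remaining candidates have score less than $V-5\tau$. The true key is among them, which gives the bound on the gates. More than $M$ candidates remain, so they span a length of at least $M\tau=20$. One of them has $|w_i-b|\ge10$, which gives the first bound. If $k>k_i$, both bounds follow from $V_i(\omega_{ik_i})\le V$, $\theta_k\le\theta_{k_i}-200$ and $|\omega_{ik}-\omega_{ik_i}|\le40$.

By (6) and (7), the gates of closed links are inactive. For each chain $i$ there are now two cases.

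- All its closed pieces are inactive in $g^0$. The closed coordinates are at most $1/2$ in absolute value, so they do not affect $\|(v-\mathbf 1)_+\|$ within distance $1/4$ of $x_i$. Lemma 1(b) gives $g_i=\hat g_i$ near $z$.
- The piece of some closed link $(i,k)$ is active in $g^0$. Then $\hat g_i^0\le g_i^0\le\theta_k+3\tau+1$, so $g_i,\hat g_i\le\theta_k+3$. By (7), the piece $s_i+t_i$ is at most $V-4$. By (6), it is inactive in both $H^0$ and $\hat H^0$.

After deleting these inactive pieces, the formulas for $h_1$ and $\hat h_1$ coincide near $z$.

It remains to show that $h_2$ is inactive. Put $A=\frac1p\sum_ig_i^0$. Since a maximum is at least a mean, $h_1\ge A-1$. Typicality gives $g_i^0\ge\theta_{k_i}-\tau$. At least $pK/2$ links were closed at the start of the round, so $A\ge100K-1/2$. Finally, $x_{ik}\le g_i^0$ gives

$$h_2=50K+\mu\Gamma^2+\mu\sum_{i,k}\theta_kx_{ik}\le51K+\frac A{200}.$$

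Hence $h_1-h_2>1$, as required. ∎

**Step 4. One block is hard.** Let $T_1=\lfloor pK/80\rfloor+1$.

**Lemma 5 (Slow Progress).** For a suitable $d$ polynomial in $pK$, any method run on $f_0$ has the following property with probability at least $3/4$. Its first $T_1$ query points are all at distance greater than $\Gamma/10$ from $z^\circ$.

*Proof.* Run the method against the referee. Condition on the answers to all questions so far and on the data of the open links. The closed keys are then independent and uniform on their candidate sets. The closed directions form a uniformly random orthonormal system orthogonal to the open ones. Both facts hold by induction, because neither the method nor the referee uses any other information.

Each question has a positive answer with conditional probability between $1/(2M)$ and $1/M$. Up to and including the pair that defines $V$, a round contains at most one positive answer. That part of the round therefore contains at most $2M$ questions in expectation. The remaining scanned pairs have scores in $[V-5\tau,V]$, and each chain has at most $12$ such pairs. A round thus contains at most $2M+12p=92p$ questions in expectation.

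Let $Q$ be the number of questions asked while answering the first $T$ queries. The expected number of links opened by a positive answer is at most $\mathbb EQ/M$. Every other opened link has used $M$ questions. Therefore

$$\mathbb E[\text{number of open links}]\le\frac{2\,\mathbb EQ}{M}\le5T .$$

Take $T=T_1-1$. By Markov's inequality, more than $pK/2$ links are open with probability at most $1/8$.

For a query with $\|z\|\le2R$ and a closed link, the conditional second moment of $x_{ik}$ is at most $4R^2/(d-pK)$. Hence one of the first $T_1$ points is atypical with probability at most

$$\frac{4R^2\,pK\,T_1}{\tau^2(d-pK)} .$$

This is at most $1/8$ for some $d$ polynomial in $pK$.

Outside these two bad events, Lemma 4 and induction show that the first $T_1$ points agree with those of the true run. Consider any one of them. If $\|z\|>2R$, the conclusion follows from $\Gamma\le R/2$. Otherwise, let $n_i$ count the closed links in chain $i$, so that $\sum_in_i\ge pK/2$. By typicality and Jensen's inequality,

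$$\|z-z^\circ\|^2\ge\sum_{\text{closed }(i,k)}\frac{\theta_k^2}{4}\ge\frac{200^2}{12}\sum_in_i^3\ge\frac{200^2\,pK^3}{96}>\frac{\Gamma^2}{100}.\qquad∎$$

**Step 5. Nesting blocks.** Take $J\ge1$ independent blocks in the same space, with perturbations $q_0,\dots,q_{J-1}$ and minimisers $z_0^\circ,\dots,z_{J-1}^\circ$. Set $\rho=1/(4R)$, $\zeta_0=0$ and $\zeta_{j+1}=\zeta_j+\rho^jz_j^\circ$. Define

$$f(z)=\frac\mu2\|z\|^2+\sum_{j=0}^{J-1}\rho^{2j}\,q_j\!\left(\frac{z-\zeta_j}{\rho^j}\right).$$

For $j\ge1$, let $\mathcal B_j$ be the open ball of radius $\rho^{j-1}$ around $\zeta_j$. Let $\mathcal A_j$ be the closed ball of radius $\rho^{j-1}\Gamma/10$ with the same centre. Let $\mathcal A_0=\mathcal B_0$ be the whole space. Since $200\le\Gamma\le R/2$, we have $\mathcal B_{j+1}\subset\mathcal A_{j+1}\subset\mathcal B_j$. The $j$th summand has compact support inside $\mathcal B_j$.

By Lemma 2 and induction, the quadratic term plus the summands before the $j$th equals $\frac\mu2\|z-\zeta_j\|^2$ on $\mathcal B_j$, up to a constant. So near every point, $f$ is a translated and rescaled copy of a single block, up to a constant. This rescaling preserves Hessians and the condition $\nabla_yf=0$. Lemmas 2 and 3, together with (1), give

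$$\tfrac\mu2I\preceq\nabla^2f\preceq Cp\,I,\qquad \nabla^2F\preceq\tfrac Cp\,I .\tag{8}$$

The minimiser of $f$ is $\zeta_J$. Its $y$-component is zero and its norm is at most $2\Gamma$.

Treat the output $\hat x$ as one final query $(\hat x,0)$. Let $N_j$ be the index of the first query in $\mathcal A_j$, or $\infty$ if there is none. Then $1=N_0\le N_1\le\dots\le N_J$. Answers outside $\mathcal A_j$ do not involve blocks $j,j+1,\dots$. Hence $N_j$ and the first $N_j$ queries are determined by the earlier blocks.

Condition on those earlier blocks. From query $N_j$ onwards, the method run on the sum truncated after block $j$ is, after rescaling, a method for block $j$ alone. Its queries agree with those of the true run up to and including query $N_{j+1}$. By Lemma 5, we have $N_{j+1}\ge N_j+T_1$ with probability at least $3/4$. This inequality is trivial when $N_j=\infty$.

The expected number of indices $j$ for which it fails is at most $J/4$. By Markov's inequality, with probability at least $5/8$ it holds for more than $J/3$ indices, and then $N_J>1+JT_1/3$. Thus a method making at most $JT_1/3$ calls has

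$$\|\hat x-x^*\|>\rho^{J-1}\Gamma/10\qquad\text{with probability at least }5/8.\tag{9}$$

**Step 6. Choice of parameters.** Replace $f$ by $f(2\Gamma z)/(2\mu\Gamma^2)$. By (8), the new function lies in $\mathcal F_{d,2p}(C_0p^2K^2,C_0K^2)$ for a universal $C_0\ge2$. The error in (9) becomes $\rho^{J-1}/20$. Choose

$$K=\Bigl\lfloor\sqrt{\kappa_F/C_0}\Bigr\rfloor,\qquad p=\min\Bigl\{\lfloor m/2\rfloor,\bigl\lfloor\sqrt{\kappa_f/\kappa_F}\bigr\rfloor\Bigr\},\qquad J=1+\left\lfloor\frac{\log(1/(20\epsilon))}{\log(4R)}\right\rfloor .$$

Add $m-2p$ further eliminated variables $y'$ through a separate term $\frac12\|y'\|^2$. The result lies in $\mathcal F_{d,m}(\kappa_f,\kappa_F)$, and $\rho^{J-1}/20\ge\epsilon$. Moreover,

$$T_1\ge\frac{pK}{80}\ge c\min\{\sqrt{\kappa_f},m\sqrt{\kappa_F}\},\qquad J\ge c\left(1+\frac{\log(1/\epsilon)}{\log\kappa_f}\right),$$

where the second bound uses $R\le CpK^2\le C\kappa_f$. This proves Theorem 1. ∎

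### B.2 Proof of Theorem 2

Restarted accelerated descent halves a bound on $\|z-z^*\|$ in $O(\sqrt{\kappa_f})$ calls [16], which gives the first term. For the second, we use two published results.

- The centre-of-gravity method on a convex body in $\mathbb R^m$ reaches error $\vartheta$ times the variation of a convex function in $O(m\log(2/\vartheta))$ calls [16, Theorem 2.1].
- Let $F$ be convex and $L$-smooth on a ball of radius $D$. Suppose its gradients are supplied with errors $e$ satisfying $|\langle e,x'-x''\rangle|\le\delta$ for all $x',x''$ in the ball. Then $k$ accelerated steps within the ball reach error at most $2LD^2/k^2+3\delta$ [15].

Suppose $\|x_0-x^*\|\le D$ and $\|y_0-y^*\|\le2\kappa_fD$. This holds initially at the origin with $D=1$. For every $x$ within distance $D$ of $x_0$, we have $\|\Psi(x)-y_0\|\le4\kappa_fD$. The first result and strong convexity give $y$ with $\|y-\Psi(x)\|\le D/(100\kappa_f)$ in $O(m\log\kappa_f)$ calls. Then $\|\nabla_xf(x,y)-\nabla F(x)\|\le D/100$.

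Apply the second result with $\delta=D^2/50$ and $k=\lceil6\sqrt{\kappa_F}\rceil$. It gives $F(x)-F(x^*)\le D^2/8$, and hence $\|x-x^*\|\le D/2$. One more inner solve restores the hypothesis with $D/2$ in place of $D$. Repeating this $\lceil\log_2(1/\epsilon)\rceil$ times proves the theorem. ∎

### B.3 Proof of Theorem 3

If $m>\kappa_f$, accelerated descent suffices, so assume $m\le\kappa_f$. Write $f^*=f(z^*)$. Given $z_0$ with $\|z_0-z^*\|\le D$, it is enough to find $z$ with $f(z)-f^*\le D^2/8$ in $O(\kappa_F+m\log\kappa_f)$ calls. Such a point is within $D/2$ of $z^*$, and we can restart.

Let $\sigma=D/(8\sqrt{\kappa_F})$ and let $\gamma$ be the Gaussian measure $N(z_0,\sigma^2I)$. Let $P_1$ be the whole space. For $t=1,\dots,T$, query the centroid $z_t$ of $\gamma$ restricted to $P_t$, and set

$$G_t=\nabla f(z_t),\qquad P_{t+1}=P_t\cap\{z:\langle G_t,z-z_t\rangle\le0\}.$$

Return the queried point with the smallest value.

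Suppose $f(z_t)-f^*>D^2/8$ for all $t$, so that $G_t\ne0$. A half-space containing the centroid of a log-concave probability measure has mass at least $1/e$ [17, Lemma 5.12]. Hence $\gamma(P_{T+1})\le(1-1/e)^T$.

By convexity, $P_{T+1}$ contains the sublevel set $\{f\le f^*+D^2/8\}$. It therefore contains the ball of radius $4\sigma$ around $z^*$ in $z^*+\mathcal V$, and the full ball of radius $D/(2\sqrt{\kappa_f})$ around $z^*$. Writing $\Pi$ for the orthogonal projection onto $\mathcal V$, we obtain

$$\langle G_t,z_t-z^*\rangle\ge\max\Bigl\{4\sigma\|\Pi G_t\|,\ \frac{D\|G_t\|}{2\sqrt{\kappa_f}}\Bigr\}.$$

Consequently $P_{T+1}\supseteq z^*+\mathcal K$, where

$$\mathcal K=\Bigl\{v:\ |\langle\Pi G_t,v\rangle|\le2\sigma\|\Pi G_t\|\ \text{for all }t,\quad \|(I-\Pi)v\|\le\frac D{4\sqrt{\kappa_f}}\Bigr\}.$$

Let $\gamma_0=N(0,\sigma^2I)$. Since $\mathcal K=-\mathcal K$, averaging the density ratio over $\pm v$ gives

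$$\gamma(z^*+\mathcal K)\ge e^{-D^2/(2\sigma^2)}\gamma_0(\mathcal K)=e^{-32\kappa_F}\gamma_0(\mathcal K).$$

Under $\gamma_0$, the components in $\mathcal V$ and $\mathcal V^\perp$ are independent. Šidák's inequality [18] states that the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The $T$ slab conditions therefore hold with probability at least $0.95^T$. The ball in $\mathcal V^\perp$ contains a cube of half-side $\sigma/\sqrt{m\kappa_f}$, so it has probability at least $(3\sqrt{m\kappa_f})^{-m}$. Combining these bounds,

$$(1-1/e)^T\ge e^{-32\kappa_F}\,0.95^T\,(3\sqrt{m\kappa_f})^{-m}.$$

Since $1-1/e<0.95$, this fails once $T\ge C(\kappa_F+m\log\kappa_f)$, which proves the theorem. ∎

## C Supporting Lemmas

**Proof of Lemma 1.** The Moreau envelope is convex and $4$-Lipschitz, has a $(64/\delta)$-Lipschitz gradient, and lies within $\delta/8$ of $\phi$. Convolution preserves the first three properties, makes the function $C^\infty$, and changes its values by at most $\delta/4$. This proves (a).

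The minimising point in the envelope lies within $\delta/16$ of its argument. Together with the support of the density, this gives the first claim in (b). The difference between $\phi$ and any piece is $8$-Lipschitz. An inactive piece therefore stays strictly below $\phi$ on a ball of radius greater than $\delta/8$, which gives the second claim.

For (c), delete the inactive pieces. Each gradient of the envelope is a subgradient of the remaining maximum at some point, so it lies in the convex hull of the gradients of the remaining pieces. Averaging preserves this. Both operations also preserve invariance along a direction. ∎

**Lemma 6 (Decay of Curvature).** For all $v\in\mathbb R^K$, we have $g^0(v)\,\|\nabla^2g(v)\|\le C\theta_1$.

*Proof.* Let $r=\|(v-\mathbf 1)_+\|$, the distance from $v$ to the convex set $\{v\le\mathbf 1\}$. Each piece $\theta_k+2v_k+|v_k|$ is at most $\theta_1+3+3r$. If $r\le\theta_1+4$, then $g^0(v)\le4\theta_1+16$, and the bound $\|\nabla^2g\|\le64$ suffices.

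If $r>\theta_1+4$, only the piece $4r$ is active. The Moreau envelope of $4r$ equals $4r-1/8$ wherever $r\ge1/16$. Its gradient $4(v-\mathbf 1)_+/r$ is $4/(r(v)-1)$-Lipschitz on the unit ball around $v$. Hence $g^0(v)\,\|\nabla^2g(v)\|\le16r/(r-1)\le32$. ∎
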